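# A Necessary and Sufficient Condition for the Stability of Training Samples to Imply Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained model is often assessed by perturbing its training samples and counting how many are unstable. This count tracks test error in experiments, but it cannot bound the test error of every learner, because a model can memorize a whole neighborhood of each sample. We determine when it does so for *optimizing learners*: global minimizers of any regularized function of the training losses, and posterior samplers with any prior. For every data distribution and every symmetric perturbation, training instability of order $b$ forces all such learners to generalize if and only if the sets with population instability of order $b$ have metric entropy $o(n)$. The criterion involves no property of the model class. It requires no smoothness of the model and no isoperimetry of the data. For isoperimetric mixtures we also prove a high-probability bound of the recently proposed form "training error plus fraction of unstable samples plus $\sqrt{K/n}$", where $K$ counts mixture components instead of small cells.

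## 1. Introduction

Deep classifiers are large enough to fit arbitrary labels, so their training error says little about their reliability. Robustness-based bounds look for further evidence in the behavior of a model near its training samples.

Xu and Mannor [2] showed that a model generalizes if its loss is nearly constant on each of $K$ fixed cells. Kawaguchi et al. [3] reduced the uncertainty term to depend mainly on the occupied cells, and Than et al. [4] localized the robustness term. Nuhu et al. [1] then separated stable from unstable training samples by testing the model on random neighbors of each one. They proposed that, under the 0–1 loss, only the unstable samples need to be charged. Their estimates follow the test errors of twenty ImageNet models.

Their work raises a basic question. When is stability *at the training samples* evidence about unseen data? It is not evidence for an arbitrary learner, as Section 2.4 shows. Moreover, in high dimension a test point is far from every training sample, so an argument based on proximity cannot answer the question.

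We answer it for learners that choose a model by optimizing, or sampling from, a criterion based on the training losses. For these learners, stability of the *model* under a small change of a sample forces stability of the *choice of model* under the same change. The main work is to determine when this local property implies generalization.

Our contributions are the following.

- We bound the expected generalization gap of every optimizing learner by its training instability and one entropy, which depends only on the data and the perturbation (Theorem 2).
- We prove a converse for every distribution and every symmetric perturbation (Theorem 3). Together, the two bounds give a necessary and sufficient condition with no logarithmic gap (Corollary 1).
- For isoperimetric mixtures, we prove explicit high-probability bounds for a single trained model (Theorem 4). One of them has the form proposed in [1].

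Section 2 gives definitions and earlier bounds. Section 3 states our results. Section 4 explains how to measure instability, Section 5 gives examples, and Section 6 concludes. Proofs are in Appendix A.

## 2. Preliminaries

### 2.1 Notation

The sample space $\mathcal Z$ is Polish, and $\mathcal S=(z_1,\dots,z_n)$ is drawn i.i.d. from $P$, with empirical measure $P_n$. The loss $\ell(h,z)$ lies in $[0,1]$. The risk and training risk of the learned model are $\mathcal R$ and $\hat{\mathcal R}$. All sets and maps are assumed measurable. Integrals with no measure indicated are with respect to $P$. The letters $c,C$ denote positive universal constants, and $I(\cdot\,;\cdot)$ is mutual information.

### 2.2 Terminology

**Neighbors.** Each $z_i$ has $\kappa\ge1$ neighbors $z_{i,1},\dots,z_{i,\kappa}$, which the learner does not see. These tuples are i.i.d. over $i$. Every pair $(z_i,z_{i,q})$ has the same *symmetric* law $Q$, whose marginals are $P$. Two independent augmentations of one image form such a pair.

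**Definition 1 (Optimizing learner).** A learner is *optimizing* if it is of one of two types.

- A *minimizer* draws a seed independent of the data. The seed determines a list of models $h_1,h_2,\dots$ and an objective $\Psi$. The learner returns $h_j$ for the smallest $j$ that minimizes
$$\Psi\big(j,\ \ell(h_j,z_1),\dots,\ell(h_j,z_n)\big).$$
We assume that the minimum is attained almost surely.
- A *posterior sampler* has an arbitrary prior $\pi$. It draws $h$ from the law proportional to $\prod_i(1-\ell(h,z_i))\,\pi(dh)$. We assume that the normalizing constant is positive almost surely.

Minimizers include penalized empirical risk minimization, minimum-norm interpolation over finite-precision networks of unbounded size, and shortest-program learning. By rejection sampling, they also include Gibbs sampling for the 0–1 loss with any prior and temperature. If $1-\ell$ is the softmax probability of the label, a posterior sampler is a Bayesian neural network.

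**Training instability.** For the learned model $h$, put
$$\gamma_i=\frac1\kappa\sum_{q=1}^\kappa \chi_h(z_i,z_{i,q}),\qquad \bar\gamma=\frac1n\sum_{i=1}^n\gamma_i,$$
where
$$\chi_h(z,z')=\begin{cases}\mathbf 1\{\ell(h,z')\ne\ell(h,z)\}&\text{for a minimizer,}\\[2pt] \Big(1-\dfrac{1-\ell(h,z')}{1-\ell(h,z)}\Big)_+&\text{for a posterior sampler.}\end{cases}$$
For the 0–1 loss and a correctly classified sample, $\gamma_i$ is the fraction of misclassified neighbors. This is the score used in [1].

**Definition 2 (Stability entropy).** Let $D(f)=\int|f(z)-f(z')|\,dQ$, and write $D(E)=D(\mathbf 1_E)$ for a set $E$. Let $e^{H(b,\varepsilon)}$ be the smallest size of a family $\mathcal V$ of sets with the following property: every $E$ with $D(E)\le b$ satisfies $P(E\triangle V)\le\varepsilon$ for some $V\in\mathcal V$. If there is no finite family, put $H(b,\varepsilon)=\infty$.

Thus $D(E)$ is the probability that a perturbation crosses the boundary of $E$. The entropy $H$ depends only on $P$ and $Q$.

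### 2.3 Robustness-based generalization bounds

**Theorem 1 (Xu and Mannor [2]).** Fix a partition of $\mathcal Z$ into $K$ cells. Suppose that the loss of the learned model at each training sample is within $\epsilon(\mathcal S)$ of its loss everywhere in that sample's cell. Then, with probability at least $1-\delta$,
$$\mathcal R\le\hat{\mathcal R}+\epsilon(\mathcal S)+\sqrt{\frac{2K\ln2+2\ln(1/\delta)}{n}}.$$

In [1], the cells are formed separately in the stable and unstable regions of the learned model. For the 0–1 loss, Corollary 1 of that paper would give
$$\mathcal R\le\hat{\mathcal R}+\frac{\tilde n}{n}+u_3(K,\mathcal S,\delta).\tag{1}$$
Here $\tilde n$ is the number of unstable samples. The term $u_3$ comes from [3], and it tends to zero for fixed $K$ and $\delta$.

### 2.4 Two obstacles

The first obstacle is dimension. To deduce the hypothesis of Theorem 1 from stability under small perturbations, one needs cells of small diameter. Their number is typically exponential in the dimension.

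The second obstacle is that the stable region depends on the data, while the multinomial estimate behind $u_3$ requires a fixed partition. Bazinet et al. [5] raise the same concern about clusters computed from a training set. The following example shows that (1) needs a hypothesis on the learner.

Let $x\sim N(0,I_d)$ with $d/\ln n\to\infty$, and let the label be an independent fair sign. Predict $-1$ within distance $\sqrt d/2$ of a negative training sample, and $+1$ elsewhere. With probability tending to one, the training inputs are at least $\sqrt d$ apart. Every sample is then correctly classified and stable under all perturbations shorter than $\sqrt d/2$. With one stable and one unstable cluster, the right side of (1) tends to zero, whereas $\mathcal R=1/2$.

## 3. Local Stability and Generalization of Optimizing Learners

### 3.1 The entropy criterion

**Theorem 2 (Upper bound).** For every $P$ and $Q$, every optimizing learner, and all $b,\varepsilon>0$,
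$$\big|\mathbb E[\mathcal R-\hat{\mathcal R}]\big|\le\sqrt{\frac{H(b,\varepsilon)}{2n}}+\frac{8H(b,\varepsilon)}{n}+C\Big(\varepsilon+\frac{\mathbb E\bar\gamma}{b}\Big)^{1/5}.\tag{2}$$
For a minimizer, the same bound holds for $\mathbb E|\mathcal R-\hat{\mathcal R}|$.

The learner needs no knowledge of $P$, $Q$ or $\mathcal V$, and its model class may have infinite VC dimension.

The usual covering argument does not prove (2). A model can be close in $P$-measure to a member of $\mathcal V$ and still differ from it at many training samples. The memorizer of Section 2.4, for instance, is close to a constant classifier. The central step of the proof, Lemma 2, shows that the training samples of a stable optimizing learner cannot concentrate in such an exceptional set.

**Theorem 3 (Converse).** Fix any $P$ and $Q$. Let $b>0$ and $0<\varepsilon\le1/2$, and suppose that $\varepsilon n\ge C$ and $H(b,\varepsilon)\ge2$. There is a minimizer with a $\{0,1\}$-valued loss such that
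$$\mathbb E\bar\gamma\le3b\qquad\text{and}\qquad\mathbb E[\mathcal R-\hat{\mathcal R}]\ge c\min\Big\{\varepsilon,\sqrt{\frac{\varepsilon H(b,\varepsilon)}{n}}\Big\}.$$

When the label is a function of the input, this loss can be realized as the 0–1 loss of a classifier. Together, the two theorems give our main conclusion.

**Corollary 1 (Necessary and sufficient condition).** Let $\mathcal Z$, $P$ and $Q$ vary arbitrarily with $n$, with entropies $H_n$, and let $b_n>0$. The following statements are equivalent.

1. For every sequence of losses and optimizing learners with $\mathbb E\bar\gamma=O(b_n)$, we have $\mathbb E[\mathcal R-\hat{\mathcal R}]\to0$.
2. For all fixed $L,\varepsilon>0$, we have $H_n(Lb_n,\varepsilon)/n\to0$.

This criterion has the form of the entropy condition of Vapnik and Chervonenkis [6], but it concerns the perturbation and not the model class. Covering numbers in $P$-measure also govern learning with a known input distribution [7]. For an optimizing learner, stability observed on the training samples therefore plays the role of a prior guarantee of stability on the whole population.

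### 3.2 High-probability bounds for mixtures

We next give explicit bounds for a single trained model. Equip $\mathcal Z$ with a metric, and let $A^t$ be the open $t$-neighborhood of $A$. A law $\mu$ is *$\psi$-isoperimetric* if, for all $A$ and $t>0$,
$$\mu(A^t)-\mu(A)\ge(e^{\psi t}-1)\,\mu(A)\,\big(1-\mu(A^t)\big).\tag{3}$$
This is an integrated form of Cheeger's inequality: enlarging a set by $t$ multiplies its odds by at least $e^{\psi t}$. Call $z$ *$r$-stable* if $\ell(h,\cdot)$ is constant on the open ball of radius $r$ around $z$.

**Theorem 4.** Let $P=\sum_{k=1}^K\pi_kP_k$, and consider any minimizer with a $\{0,1\}$-valued loss. Put $\Lambda=\ln(2/\delta)$ and $u=\frac12\sqrt{K/n}+\sqrt{\Lambda/(2n)}$.

(i) Suppose that each $P_k$ is $\psi$-isoperimetric. Fix $r>0$, and let $\tilde n$ count the training samples that are not $r$-stable. With probability at least $1-\delta$,
$$\mathcal R\le\hat{\mathcal R}+\Big(1+\frac3{\psi r}\Big)\frac{\tilde n}{n}+\frac{4\Lambda}{\psi rn}+u.\tag{4}$$

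(ii) Suppose that $Q(A\times A^c)\ge\Phi\sum_k\pi_kP_k(A)P_k(A^c)$ for all $A$, where $0<\Phi\le1$. With probability at least $1-\delta$,
$$\mathcal R\le\hat{\mathcal R}+\frac1\Phi\Big(4\bar\gamma+\frac{6\Lambda}{n}\Big)+u.\tag{5}$$

Bound (4) is a valid counterpart of (1). The components may overlap and have unbounded support, and they need not be identified from the data.

### 3.3 Comparison with earlier bounds

The isoperimetric bounds of Bubeck and Sellke [8] and von Berg et al. [9] contain a term in $\ln|\mathcal H|/(nd)$, where $\mathcal H$ is the model class. They apply to every learner, but they become vacuous for sufficiently large models. Our bounds restrict the learner and have no such term. The Gibbs bounds of Maurer et al. [10] pay the divergence between posterior and prior. So do the bounds of Gat et al. [11], which also use input gradients. That divergence does not appear here.

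Semi-supervised theory uses covers of the classifiers compatible with the input distribution [12], expansion [13], and augmentation graphs [14]. There, stability is imposed on the population, or transferred from unlabeled data through a capacity bound. We use only the samples on which the model was trained.

Scenario theory [15] counts the samples needed to reproduce a solution. In a nonconvex problem, a stable sample may still be needed, so that count can be much larger than $\tilde n$. Total-variation stability [16] concerns the replacement of a sample by an independent one. Theorem 2 only needs replacement by a neighbor.

## 4. Measuring the Instability

Symmetric neighbors can be produced without knowing $P$.

1. For each clean example, draw $\kappa+1$ independent augmented copies.
2. Train on the first copy of each example.
3. Evaluate the model on the remaining copies and compute $\bar\gamma$.

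The risk in our bounds is then the risk on augmented test examples. Step 3 costs $n\kappa$ additional model evaluations and involves no clustering or retraining. All our results hold already for $\kappa=1$.

**Remark 1.** The analyzer in [1] adds noise to clean training inputs. This does not generally give a symmetric pair, and the distinction matters.

Place the Gaussian data of Section 2.4 in a hyperplane. For a finite set $T$ of rational points, define a model that predicts $-1$ at points of the hyperplane within distance $1$ of $T$, and at points off the hyperplane within distance $\sqrt d/2$ of $T$. It predicts $+1$ elsewhere. Minimizing $|T|$ subject to interpolation places one point near each negative sample, with high probability. Noise that leaves the hyperplane and has norm below $\sqrt d/4$ then reveals no instability, although the risk is $1/2$.

## 5. Examples

### 5.1 Boolean inputs

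Let $x$ be uniform on $\{0,1\}^d$ and $y=f^*(x)$. A neighbor flips one random bit and is labeled by $f^*$. Then $d\cdot D(E)$ is the average sensitivity of $E$.

By Friedgut's theorem [17], a set of average sensitivity at most $L$ is $\varepsilon$-close to a set determined by $k=k(L,\varepsilon)$ coordinates. Hence
$$H(L/d,\varepsilon)\le k\ln d+2^k\ln2 .$$
The $d$ sets $\{x_j=1\}$ are pairwise at distance $1/2$, so $H(1/d,1/5)\ge\ln d$. Thus the criterion holds for $b_n=1/d$ exactly when $\ln d=o(n)$.

In particular, suppose that $f^*$ has bounded average sensitivity. Take any minimizer for the 0–1 loss, over any architecture. Suppose that the number of bit flips that change its prediction, averaged over the *training inputs*, is bounded in expectation. The loss changes only when the prediction or the label changes, so $\mathbb E\bar\gamma=O(1/d)$. The learner therefore generalizes as soon as $n/\ln d\to\infty$.

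Expansion alone does not give this conclusion. Here $\Phi$ is of order $1/d$, so the bound (5) on the gap tends to zero only if the sensitivity does.

### 5.2 Gaussian mixtures

Let $F$ be the standard normal distribution function. Since $1-F(x)\le\frac12e^{-x^2/2}$ for $x\ge0$, the derivative of $\ln(F/(1-F))$ is at least $\sqrt{2/\pi}$. By Gaussian isoperimetry [18], a Gaussian with covariance at most $s^2I$ therefore satisfies (3) with $\psi=\sqrt{2/\pi}/s$.

Consider $K$ labeled Gaussian components with $s^2=1/d$, and fix $r$. Then (4) reads
$$\mathcal R\le\hat{\mathcal R}+\big(1+O(d^{-1/2})\big)\frac{\tilde n}n+O\Big(\sqrt{\frac{K+\ln(1/\delta)}{n}}\Big).$$
The coefficient of the unstable fraction tends to the value $1$ proposed in (1).

For random neighbors, apply Section 4 with noise $N(0,\sigma^2I)$ to any mixture of labeled $\psi$-isoperimetric components in $\mathbb R^d$. Then (5) holds with $1/\Phi=8+6/(\psi\sigma)$, as shown in Appendix A.4.

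## 6. Conclusion

For optimizing learners, stability of the training samples implies generalization exactly when the stable subsets of the population have sublinear entropy. Model size plays no role. On isoperimetric mixtures, the number of unstable samples gives an explicit high-probability bound.

The results have limitations. Stochastic gradient descent is not known to be optimizing in our sense, although experiments suggest that it can resemble posterior sampling [19]. For minimizers, the instability score is useful only when the loss has flat regions, so cross-entropy is covered through posterior sampling. The quantities $H$, $\psi$ and $\Phi$ are properties of the population and must be bounded from knowledge of the data. Finally, Theorem 2 holds in expectation, and we do not claim that its exponent $1/5$ is optimal.

## Appendix A. Proofs

### A.1 Proof of Theorem 2

We first represent the output by a countable random variable $W$, given a seed.

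For a minimizer, $W$ consists of the selected index and the sign of $\mathcal R-\hat{\mathcal R}$.

For a posterior sampler, we use rejection sampling with shared randomness, as in correlated sampling [20]. The seed consists of independent models $h_j\sim\pi$ and independent uniform variables $u_{j,i}\in[0,1]$. Let $W$ be the first $j$ such that $u_{j,i}\le1-\ell(h_j,z_i)$ for all $i$. Then $h_W$ has the posterior law.

**Lemma 1.** Replace $z_i$ by $z_i'=z_{i,1}$, keep the seed, and call the new output $W'$. Then $\Pr(W\ne W')\le2\,\mathbb E\gamma_i$.

*Proof.* Consider a minimizer, and let $h,h'$ be the two outputs. Suppose that each of them has the same loss at $z_i$ as at $z_i'$. Then each has the same objective value on the two training sets. The rule for ties forces the two indices to agree, and the signs agree as well. Hence $W\ne W'$ implies $\chi_h(z_i,z_i')=1$ or $\chi_{h'}(z_i',z_i)=1$. By the symmetry of $Q$, both events have probability $\mathbb E\gamma_i$.

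For a posterior sampler, $W<W'$ implies $u_{W,i}>1-\ell(h_W,z_i')$. Given $(\mathcal S,z_i',h_W)$, the variable $u_{W,i}$ is uniform on $[0,1-\ell(h_W,z_i)]$. Thus $\Pr(W<W')\le\mathbb E\gamma_i$. The other order is symmetric. ∎

**Setup.** Condition on the seed until the last step of the proof. Let $z_*$ be a uniformly chosen training sample. For each value $w$ of positive probability, define
$$\rho_w(z)=\frac{\Pr(W=w\mid z_*=z)}{\Pr(W=w)}.$$
This is the density of $z_*$ given $W=w$, and $\mathbb E\rho_W(z)=1$ for almost every $z$. Since $\mathbb E[\mathcal R-\hat{\mathcal R}\mid W]=\int\ell(h,\cdot)(1-\rho_W)$, we have
$$\big|\mathbb E[\mathcal R-\hat{\mathcal R}\mid W]\big|\le\int(1-\rho_W)_+.\tag{6}$$
For a minimizer, $W$ determines the sign, so the left side equals $\mathbb E[\,|\mathcal R-\hat{\mathcal R}|\mid W]$.

Put $\beta=\mathbb E D(\rho_W)$. If the replaced index in Lemma 1 is uniform, the coupling inequality gives
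$$\beta=\int\sum_w\big|\Pr(W=w\mid z_*=z)-\Pr(W=w\mid z_*=z')\big|\,dQ\le2\Pr(W\neq W').\tag{7}$$

Assume that $H=H(b,\varepsilon)$ is finite, fix a family $\mathcal V$ as in Definition 2, and put $\xi=\varepsilon+\beta/b$. We use three facts.

**(a) Coarea.** For $f\ge0$, we have $D(f)=\int_0^\infty D(\{f>s\})\,ds$. On sets, $D$ is subadditive under unions and invariant under complements.

**(b) Approximation.** If $V$ is a closest member of $\mathcal V$ to a random set $U$, then Markov's inequality gives $\mathbb EP(U\triangle V)\le\varepsilon+\mathbb ED(U)/b$.

**(c) Information.** Let $T$ be generated from $W$ and independent randomness. The density of $z_*$ given $T$ is $r=\mathbb E[\rho_W\mid T]$. As in [21], independence of the samples gives
$$\mathbb E\int r\ln r=I(z_*;T)\le\frac1n\sum_iI(z_i;T)\le\frac{I(\mathcal S;T)}n.$$
Since $(x-2)_+\le x\ln x-x+1$ for $x\ge0$, it follows that $\mathbb E\int(r-2)_+\le I(\mathcal S;T)/n$.

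**Lemma 2 (No concentration on small sets).** For every integer $M\ge2$,
$$\tau_M:=\mathbb E\int(\rho_W-M)_+\le16\xi+\frac{8H}n+C\sqrt{\frac{\ln M}{M}}.$$

*Proof.* The sets on which $\rho_W$ is large may be too small for $\mathcal V$ to detect. We therefore combine such sets from many independent training runs.

*Step 1: a stable union.* Fix $J\ge M$. For $j=M,\dots,J$, take independent copies $(\mathcal S_j,W_j)$ of $(\mathcal S,W)$ and independent thresholds $s_j$ uniform on $[j,j+1]$. Define
$$X_j=(W_j,s_j),\qquad f_j=\mathbf 1\{\rho_{W_j}>s_j\},\qquad p_j(z)=\mathbb Ef_j(z),$$
and put $N=\sum_jf_j$, $p=\sum_jp_j$ and $\tau=\int p$.

We have $f_j\le\rho_{W_j}/j$, so $p_j\le1/j$. Also $p(z)\le\mathbb E\rho_W(z)=1$, and $\tau\uparrow\tau_M$ as $J\to\infty$.

Let $U=\{N\ge1\}$, and let $V$ be a closest member of $\mathcal V$. By (a), $\mathbb ED(U)\le\beta$. By (b), $\mathbb EP(U\triangle V)\le\xi$. We will bound
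$$\Gamma=\mathbb E\int(N-p)\mathbf 1_V$$
from both sides.

*Step 2: lower bound.* For fixed $z$, the $f_j(z)$ are independent Bernoulli variables with means at most $1/2$. Hence, pointwise in $z$,
$$\mathbb E[(N-p)\mathbf 1_U]=p\prod_j(1-p_j)\ge p\,4^{-p}\ge p/4,\qquad\operatorname{Var}N\le p.$$
Replacing $U$ by $V$ and applying Cauchy–Schwarz gives
$$\Gamma\ge\tau/4-\sqrt{\tau\xi}\ge\tau/8-2\xi.\tag{8}$$

*Step 3: independent approximations to the $f_j$.* This step adapts the conditioning argument of correlation rounding [22].

Given $X_j$, draw $V_{j,1},\dots,V_{j,j}$ independently from the conditional law of $V$ given $X_j$. Use fresh randomness for each $j$. For $0\le t\le j$, put
$$g_{j,t}=\mathbb E[f_j\mid V_{j,1},\dots,V_{j,t}],\qquad\alpha_j=\int p_j\le1/j.$$
For each $z$, this is a martingale in $t$ with values in $[0,1]$, starting at $p_j(z)$. The sum below therefore telescopes, and Jensen's inequality gives
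$$\sum_{t=0}^{j-1}\mathbb E\int g_{j,t+1}\ln\frac{g_{j,t+1}}{g_{j,t}}\le\int p_j\ln\frac1{p_j}\le\alpha_j\ln\frac1{\alpha_j}.$$
Choose a deterministic $t_j<j$ whose term is at most $\alpha_j\ln(1/\alpha_j)/j$. Put $T_j=(V_{j,1},\dots,V_{j,t_j})$ and $g_j=g_{j,t_j}$. The random functions $g_j$ are independent, because each is generated from $X_j$ and its own fresh randomness.

The triple $(X_j,T_j,V)$ has the same law as $(X_j,T_j,V_{j,t_j+1})$. Using this, and then Pinsker's inequality for two measures of mass $\alpha_j$, we obtain
$$\Big|\mathbb E\int(f_j-g_j)\mathbf 1_V\Big|\le\mathbb E\int|g_{j,t_j+1}-g_{j,t_j}|\le\alpha_j\sqrt{\frac{2\ln(1/\alpha_j)}{j}}\le\frac{\sqrt{2\ln j}}{j^{3/2}}.\tag{9}$$
The last step holds because $x\sqrt{\ln(1/x)}$ is increasing on $(0,1/2]$. The sum of (9) over $j\ge M$ is at most $C\sqrt{\ln M/M}$.

*Step 4: upper bound.* Let $I_j=I(X_j;V)$. The $X_j$ are independent and $V$ takes at most $e^H$ values, so $\sum_jI_j\le H$. The entries of $T_j$ are conditionally i.i.d. given $X_j$, so
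$$I(\mathcal S_j;T_j)\le I(X_j;T_j)\le jI_j.$$
Moreover $g_j\le\mathbb E[\rho_{W_j}\mid T_j]/j$. Fact (c) now gives
$$\sum_j\mathbb E\int\Big(g_j-\frac2j\Big)_+\le\sum_j\frac1j\cdot\frac{jI_j}{n}\le\frac Hn.\tag{10}$$

The functions $\bar g_j=\min(g_j,2/j)$ are independent. Pointwise, they satisfy $\mathbb E\bar g_j\le p_j$ and $\sum_j\operatorname{Var}\bar g_j\le2p/M\le2/M$. Therefore
$$\mathbb E\int\sum_j(\bar g_j-p_j)\mathbf 1_V\le\mathbb E\int\Big|\sum_j(\bar g_j-\mathbb E\bar g_j)\Big|\le\sqrt{2/M}.\tag{11}$$

Since $f_j-p_j=(f_j-g_j)+(g_j-2/j)_++(\bar g_j-p_j)$, the bounds (9)–(11) yield
$$\Gamma\le H/n+C\sqrt{\ln M/M}.$$
Combine this with (8) and let $J\to\infty$. ∎

**Completion of the proof.** We claim that
$$\mathbb E\int(1-\rho_W)_+\le\sqrt{\frac H{2n}}+\frac{8H}n+C\xi^{1/5}.\tag{12}$$
This is trivial for $\xi>1$, so assume $\xi\le1$.

Let $t\in(0,1]$, draw $s$ uniformly from $[1-t,1]$, and put $U=\{\rho_W\le s\}$. Let $V$ be a closest member of $\mathcal V$. By (a) and (b), $\mathbb EP(U\triangle V)\le\xi/t$. Since $|1-\rho_W|\le M+(\rho_W-M)_+$,
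$$\int(1-\rho_W)_+\le t+\int_U(1-\rho_W)\le t+\int_V(1-\rho_W)+M\,P(U\triangle V)+\int(\rho_W-M)_+.$$
The set $V$ is a function of $(W,s)$. Hoeffding's maximal inequality over $\mathcal V$ therefore gives
$$\mathbb E\int_V(1-\rho_W)=\mathbb E[P(V)-P_n(V)]\le\sqrt{H/(2n)}.$$
Hence the left side of (12) is at most $\sqrt{H/(2n)}+t+M\xi/t+\tau_M$. Take $t=\xi^{1/4}$ and $M=\lceil\xi^{-1/2}\rceil+1$. Lemma 2 then gives (12).

Finally, average over the seed. By (7) and Lemma 1, the average of $\beta$ is at most $4\,\mathbb E\bar\gamma$. Jensen's inequality, (6) and (12) prove Theorem 2. ∎

### A.2 Proofs of Theorem 3 and Corollary 1

We use Talagrand's Sudakov minoration for Bernoulli processes [23]. If $v_1,\dots,v_m\in[-1,1]^n$ are pairwise at Euclidean distance at least $a$, and $\sigma$ is a vector of independent fair signs, then
$$\mathbb E\max_j\langle\sigma,v_j\rangle\ge c\min\{a\sqrt{\ln m},\,a^2\}.$$

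**Choice of sets.** Write $H=H(b,\varepsilon)$. A maximal $\varepsilon$-separated subfamily of $\{E:D(E)\le b\}$ is a cover, so it has at least $e^H$ members. Either at least half of them have measure at most $1/2$, or at least half have measure above $1/2$. From such a half, choose $E_1,\dots,E_m$ with
$$m=\big\lfloor\min\{e^H/2,\ e^{c_0\varepsilon n}\}\big\rfloor,$$
where the constant $c_0\le1/16$ is fixed below. The hypotheses give $m\ge2$ and $\ln m\ge\frac14\min\{H,c_0\varepsilon n\}$.

**A large deviation exists.** Let $z_1',\dots,z_n'$ be an independent sample from $P$, and put $v_{j,i}=\mathbf 1_{E_j}(z_i')-\mathbf 1_{E_j}(z_i)$.

For $j\ne k$, the function $\mathbf 1_{E_j}-\mathbf 1_{E_k}$ takes each of its values with probability at most $1-\varepsilon$. Hence $\Pr(v_{j,i}\ne v_{k,i})\ge\varepsilon$. By a Chernoff bound, all pairs of vectors differ in at least $\varepsilon n/2$ coordinates, except with probability at most $\frac12m^2e^{-\varepsilon n/8}\le\frac12$.

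Put $Y_j=P(E_j)-P_n(E_j)$. Symmetrization and the minoration give
$$\mathbb E\max_jY_j+\mathbb E\max_j(-Y_j)\ge\frac1n\mathbb E\max_j\langle\sigma,v_j\rangle\ge2c_1\sqrt{\frac{\varepsilon\ln m}n},$$
with $c_1$ independent of $c_0$. Replacing all the sets by their complements preserves $D$ and changes $Y_j$ to $-Y_j$. We may therefore assume that $\mathbb E\max_jY_j\ge c_1\sqrt{\varepsilon\ln m/n}$.

**The learner.** Let $\ell(h_j,\cdot)=\mathbf 1_{E_j}$, and select $j$ with probability proportional to $e^{nY_j}$. This learner is a minimizer: it minimizes $\sum_i\ell(h_j,z_i)-nP(E_j)-G_j$, where the seed consists of independent standard Gumbel variables $G_j$.

The selection law has entropy at most $\ln m$. The expected gap given $\mathcal S$ is therefore at least $\max_jY_j-\ln m/n$. With $c_0\le c_1^2/4$, the expected gap is at least $\frac{c_1}2\sqrt{\varepsilon\ln m/n}$, as required.

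To bound the instability, let $q_j$ be the selection probability when the $i$th loss is omitted from the objective. It is independent of $z_i$ and its neighbors, and $\Pr(j\mid\mathcal S)\le e\,q_j$. Thus $\mathbb E\gamma_i\le e\,\mathbb E\sum_jq_jD(E_j)\le3b$. ∎

*Proof of Corollary 1.* Assume statement 2, and suppose that $\mathbb E\bar\gamma\le L_0b_n$. Theorem 2 with $b=Lb_n$ bounds the upper limit of $|\mathbb E[\mathcal R-\hat{\mathcal R}]|$ by $C(\varepsilon+L_0/L)^{1/5}$. Let $\varepsilon\to0$ and $L\to\infty$.

If statement 2 fails, then $H_n(Lb_n,\varepsilon)\ge\theta n$ along a subsequence, for some $L,\theta>0$ and $\varepsilon\le1/2$. Along this subsequence, Theorem 3 gives learners with instability at most $3Lb_n$ and gap bounded away from zero. For the other $n$, use a constant loss. This contradicts statement 1. ∎

### A.3 Proof of Theorem 4

Condition on the seed. Let $\nu$ be the law of a random set $B$ that is a point, a pair or an open ball. For a model $h$ and a set $A$, let $\mathcal N_h(A)$ be the event that $B$ meets $A$ and $\ell(h,\cdot)$ is constant on $B$.

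The next lemma uses the coordinate-by-coordinate argument that proves multiplicativity of Plünnecke's magnification ratios [24].

**Lemma 3.** Suppose that functions $w_h\ge0$ satisfy $\nu(\mathcal N_h(A))\ge\int_Aw_h$ for every listed model $h$ and every Borel set $A$. Then the output $h$ of the minimizer satisfies $\mathbb E\prod_iw_h(z_i)\le1$.

*Proof.* Let $\mathcal T_{j,0}$ be the set of training sets on which index $j$ is selected. Let $\mathcal T_{j,k}$ consist of the tuples $(B_1,\dots,B_k,z_{k+1},\dots,z_n)$ with two properties:

- $\ell(h_j,\cdot)$ is constant on each $B_i$;
- some choice of $z_i\in B_i$ for $i\le k$ gives a member of $\mathcal T_{j,0}$.

These sets lie in the $\sigma$-algebra generated by the analytic sets, so they are universally measurable. The hypothesis extends to their sections by inner regularity.

Fix all coordinates except the $k$th. If the section of $\mathcal T_{j,k-1}$ is $A$, then the section of $\mathcal T_{j,k}$ is $\mathcal N_{h_j}(A)$. By Fubini's theorem, the measure of $\mathcal T_{j,k}$ under $\nu^{k}\otimes(w_{h_j}P)^{n-k}$ is nondecreasing in $k$. Hence
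$$\int_{\mathcal T_{j,0}}\prod_iw_{h_j}(z_i)\,dP^n\le\nu^n(\mathcal T_{j,n}).$$

It remains to show that the sets $\mathcal T_{j,n}$ are disjoint. Suppose that $(B_1,\dots,B_n)$ lies in both $\mathcal T_{j,n}$ and $\mathcal T_{j',n}$. Then $j$ and $j'$ are each selected somewhere in $\prod_iB_i$, and both of their objective values are constant on this product. The rule for ties gives $j=j'$. Summing over $j$ proves the lemma. ∎

**Reduction.** Let $q_k=\pi_k\,dP_k/dP$, and define
$$d_h(z)=\sum_kq_k(z)\,P_k\{z':\ell(h,z')\ne\ell(h,z)\}\in[0,1].$$
We have $\sum_kq_k(z)\int\ell(h,\cdot)\,dP_k\le\ell(h,z)+d_h(z)$. Averaging over the training set gives
$$\mathcal R\le\hat{\mathcal R}+\frac1n\sum_id_h(z_i)+\Delta,\qquad\Delta=\frac12\sum_k|\pi_k-P_nq_k|.\tag{13}$$
Since $\operatorname{Var}q_k\le\pi_k$, we have $\mathbb E\Delta\le\frac12\sqrt{K/n}$. Changing one sample changes $\Delta$ by at most $1/n$. By McDiarmid's inequality, $\Delta\le u$ with probability at least $1-\delta/2$.

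**Part (i).** Draw $y\sim P$. Let $B$ be either $\{y\}$ or the open ball of radius $r/2$ around $y$, with probability $1/2$ each. Put $\varphi=e^{\psi r/2}-1$.

Given $A$, let $A_v$ be the set of its $r$-stable points with loss $v\in\{0,1\}$. If $y\in A_v^{r/2}$, the ball around $y$ meets $A$ and has constant loss $v$. In particular, the two sets $A_v^{r/2}$ are disjoint. Applying (3) to each component gives
$$P(A_v^{r/2})\ge P(A_v)+\varphi\sum_k\pi_kP_k(A_v)\,P_k\{\ell(h,\cdot)\ne v\}=\int_{A_v}(1+\varphi d_h).$$
Lemma 3 therefore applies with $w_h=1+\varphi d_h/2$ at $r$-stable points and $w_h=1/2$ elsewhere.

We have $1+\varphi d_h/2\ge(1+\varphi/2)^{d_h}\ge e^{\psi rd_h/4}$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\frac{\psi r}4\sum_{i:\ z_i\text{ is $r$-stable}}d_h(z_i)\le\tilde n\ln2+\Lambda.$$
Each remaining sample has $d_h\le1$, and $4\ln2<3$. Substituting in (13) proves (4).

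**Part (ii).** Let $B$ be a point drawn from $P$ with probability $4/5$, and a pair drawn from $Q$ with probability $1/5$. Write $\gamma_h(z)=\mathbb E_Q[\chi_h(z,z')\mid z]$ and $A_v=A\cap\{\ell(h,\cdot)=v\}$.

By symmetry and inclusion–exclusion, a pair meets $A_v$ and has constant loss with probability
$$P(A_v)+Q(A_v\times A_v^c)-2\int_{A_v}\gamma_h\ \ge\ \int_{A_v}(1+\Phi d_h-2\gamma_h).$$
Lemma 3 therefore applies with $w_h=1+(\Phi d_h-2\gamma_h)/5$.

Given $\mathcal S$ and the seed, the scores $\gamma_i$ are independent with means $\gamma_h(z_i)$. Replacing $\gamma_h(z_i)$ by $\gamma_i$ thus leaves the expectation of the product unchanged. For $x,y\in[0,1]$,
$$\ln\Big(1+\frac{x-2y}5\Big)\ge\ln\Big(1+\frac x5\Big)+\ln\Big(1-\frac{2y}5\Big)\ge\frac x6-\frac{2y}3.$$
By Markov's inequality, $\Phi\sum_id_h(z_i)\le4n\bar\gamma+6\Lambda$ with probability at least $1-\delta/2$. Substituting in (13) proves (5). ∎

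### A.4 The value of $\Phi$ for Gaussian noise

It suffices to treat one component and then sum with the weights $\pi_k$. Let $X,X'$ be independent clean inputs from that component. Let $g(x)$ be the probability that a noisy copy of $x$ lies in $A$. Then
$$q:=Q(A\times A^c)=\mathbb E[g(X)(1-g(X))].$$

The function $g$ is $1/(\sigma\sqrt{2\pi})$-Lipschitz, so the sets $\{g\ge3/4\}$ and $\{g\le1/4\}$ are more than $\sigma$ apart. Let their clean probabilities be $a$ and $a'$. The region between them has probability at most $16q/3$, so (3) gives $\psi\sigma aa'\le16q/3$. Therefore
$$P(A)P(A^c)=\mathbb E[g(X)(1-g(X'))]\le aa'+\mathbb E[g;\,g<\tfrac34]+\mathbb E[1-g;\,g>\tfrac14]\le\Big(\frac6{\psi\sigma}+8\Big)q.\qquad∎$$
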